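\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathsf b}
\newcommand{\Pb}{\mathbb P^{\mathsf b}}
\newcommand{\ts}{\theta^\star}
\newcommand{\bA}{\bar{\mathbf A}}
\newcommand{\bP}{\bar\Phi}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathsf R}
\newcommand{\Id}{\mathrm I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multiplier Bootstrap for Stochastic Approximation\\ at Nearly Exponentially Small Significance Levels}
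\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the significance level $\delta$ of the online multiplier bootstrap for Polyak--Ruppert averaged stochastic approximation can be. Existing guarantees carry an additive error of order at least $n^{-1/2}$ and cannot certify smaller levels. We show that, with exponential multipliers, the percentile confidence bound fails with probability $\delta(1+o(1))$ whenever $\log(1/\delta)=o(n^\gamma/\log n)$, for linear stochastic approximation with step sizes of order $n^{-\gamma}$. The exponent $\gamma$ is sharp. With step sizes of order $\log n/n$ the range becomes $\log(1/\delta)=o(n/\log^2n)$, also for nonlinear recursions. These levels lie far outside the zone $\log(1/\delta)=o(n^{1/3})$ of Gaussian approximation. The exponential law is the only multiplier law with this property: if the $r$-th moment is the first one that differs from $r!$, calibration is lost at $\log(1/\delta)\asymp n^{1-2/r}$. We also construct convex confidence regions with vanishing relative coverage error.
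\end{abstract}

\section{Introduction}
Stochastic approximation estimates the root $\ts\in\R^d$ of a mean field $f(\theta)=\E[F(\theta,Z_1)]$ from a stream of i.i.d.\ observations $(Z_k)$. Its iterates and their Polyak--Ruppert average \cite{PJ} are
\begin{equation}\label{eq:sa}
\theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},Z_k),\qquad \bar\theta_n=\frac1N\sum_{k=n_0+1}^n\theta_k,\qquad N=n-n_0,
\end{equation}
where $\theta_0$ is deterministic and $n_0$ is a burn-in time. The main example is linear stochastic approximation (LSA), where $F(\theta,z)=\mathbf A(z)\theta-\mathbf b(z)$. The online multiplier bootstrap of Fang, Xu and Yang \cite{FXY} runs the same recursion on the same data with i.i.d.\ random multipliers $w_k$ of mean one and variance one:
\begin{equation}\label{eq:boot}
\theta^\bb_k=\theta^\bb_{k-1}-\alpha_kw_kF(\theta^\bb_{k-1},Z_k),\qquad \theta_0^\bb=\theta_0,\qquad \bar\theta^\bb_n=\frac1N\sum_{k=n_0+1}^n\theta^\bb_k .
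\end{equation}
Let $\Pb$ denote probability conditional on the data. For a unit vector $v$, the percentile lower confidence bound for $\ip v\ts$ at level $\delta$, and its probability of failure, are
\begin{equation}\label{eq:bound}
\hat c_\delta(v)=\inf\{y:\Pb(\ip v{\bar\theta^\bb_n}\le y)\ge\delta\},\qquad
\mathsf e_n(\delta,v)=\PP\bigl(\ip v\ts<\hat c_\delta(v)\bigr).
\end{equation}

For LSA with step sizes of order $k^{-\gamma}$, Butyrin, Moulines, Naumov, Samsonov, Shao and Zhang \cite{source} proved that the bootstrap approximates the sampling law with additive error $n^{-\gamma/2}$, up to logarithms. This was later improved to $n^{-1/2}$ in \cite{sharp}. An additive bound cannot certify a level below its own size. Yet such levels are needed in multiple testing and in high-confidence policy evaluation, where the relevant quantity is the ratio $\mathsf e_n(\delta,v)/\delta$.

Two obstacles arise when this ratio is studied. First, the cited proofs compare both the sampling law and the bootstrap law with a Gaussian law. By Cram\'er's theorem \cite{Petrov}, this comparison loses relative accuracy at $\log(1/\delta)\asymp n^{1/3}$, even for a sample mean. Second, a confidence bound fails only on atypical data. One therefore has to understand a rare event for the multipliers on a rare event for the data.

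We overcome both obstacles by a joint change of measure on data and multipliers. For exponential multipliers it leaves the mean field of \eqref{eq:boot} exactly unchanged. The main results are the following.
\begin{itemize}
\item For exponential multipliers and LSA with step sizes of order $\alpha$, we prove
\[
\Bigl|\frac{\mathsf e_n(\delta,v)}{\delta}-1\Bigr|\le C\sqrt{\alpha\log n\,\log(1/\delta)}
\]
as long as the right-hand side is small (Theorem~\ref{th:main}). For $\alpha\asymp\log n/n$ the same bound holds for nonlinear recursions, including strongly convex stochastic gradient descent (SGD). It then covers all levels with $\log(1/\delta)=o(n/\log^2n)$.
\item For any other multiplier law we find the leading correction to this ratio (Theorem~\ref{th:general}). It yields a necessary and sufficient condition for calibration, which singles out the exponential law (Corollary~\ref{cor:iff}). Gaussian and symmetric two-point multipliers fail at $\log(1/\delta)\asymp n^{1/3}$.
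\item We show that the range of Theorem~\ref{th:main} for LSA is sharp up to a factor $\log^2n$ (Proposition~\ref{prop:break}), and we extend the theorem to convex confidence regions for the whole vector $\ts$ (Theorem~\ref{th:region}).
\end{itemize}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\E[X;A]=\E[X\mathbf 1_A]$. The standard normal density and upper tail are $\phi$ and $\bP$, and $\mathsf g\sim\mathcal N(0,\Id_d)$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may change from line to line. They depend only on $|\theta_0-\ts|$, the law of $w_1$, and the constants $a,C_F,C_H,\lambda_{\min},\rho,K$ introduced below, unless stated otherwise.

\section{Related works}
Non-asymptotic guarantees for \eqref{eq:boot} were obtained in \cite{S24,source,sharp} for LSA and in \cite{SGD} for SGD. All of them are additive. The best coverage bound among them has order $\sqrt{\log n/n}$ \cite[Corollary~3.2]{sharp}. Lower bounds for the Gaussian approximation of averaged SGD appear in \cite{BNS}, and Cram\'er-type comparisons of SGD with the normal law in \cite{CramerSGD}. We use the standard decomposition of the average into a linear statistic and a remainder \cite{PJ}. As in \cite{source}, we keep the finite-sample weights of the linear statistic and do not pass to their limit.

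For independent sums, relative errors have a long history. Self-normalized Cram\'er theorems are proved in \cite{JSW,Wang}, and nonlinear perturbations are treated in \cite{ShaoZhou}. Recent work gives relative-error multiplier bootstrap bounds for maxima and rectangles in high dimension, through Gaussian approximation \cite{maxima,rect}. The papers \cite{Hall,JFR} show that Efron's bootstrap reproduces the tail of a mean beyond the Gaussian zone. They evaluate the bootstrap tail on typical samples, which is a different question from coverage. The classical advice for multipliers is $\E(w_1-1)^3=1$ \cite{Mammen}, whereas the exponential law has $\E(w_1-1)^3=2$.

Exponential multipliers give Rubin's Bayesian bootstrap \cite{Rubin}. For a weighted mean, its tails are known to be governed by Owen's empirical likelihood ratio \cite{Owen}; see \cite{GO,RH} and the sharp bounds in \cite{Dirichlet}. Gaffke \cite{Gaffke} proposed a related test for a mean. Empirical likelihood is known to be calibrated on the logarithmic large-deviation scale \cite{Kitamura}, and saddlepoint tests have small relative error \cite{RRY}. The likelihood ratio $\prod_k(1+t\xi_k)$ used below is the capital process of betting inference \cite{WR}, and integrating it over $t$ is the method of mixtures \cite{RS}. Our analysis of the linear statistic builds on these ideas. To our knowledge, the relative coverage bounds, the characterization of the exponential law, and the use of a joint change of measure to control a recursive algorithm are new.

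\section{Main results}\label{sec:main}
Write $\varepsilon(z)=F(\ts,z)$ and $\varepsilon_k=\varepsilon(Z_k)$. We impose the following conditions.

\begin{assum}\label{A1}
The observations $(Z_k)$ are i.i.d. The multipliers $(w_k)$ are i.i.d., independent of $(Z_k)$, and satisfy $\E w_1=\operatorname{Var}w_1=1$ and $\E e^{t_0|w_1|}<\infty$ for some $t_0>0$.
\end{assum}

\begin{assum}\label{A2}
There are a matrix $\bA$ and constants $a,C_F,\lambda_{\min}>0$, $C_H\ge0$ such that $\Sigma_\varepsilon=\E[\varepsilon_1\varepsilon_1^\top]\succeq\lambda_{\min}\Id$ and, for all $u\in\R^d$ and all $z$,
\begin{gather*}
\ip{f(\ts+u)}u\ge a|u|^2,\qquad |f(\ts+u)-\bA u|\le C_H|u|^2,\\
|\varepsilon(z)|\le C_F,\qquad |F(\ts+u,z)-\varepsilon(z)|\le C_F|u| .
\end{gather*}
\end{assum}

\begin{assum}\label{A3}
The burn-in time is $n_0=3m\le n/2$ for a positive integer $m$. There are $\alpha,\bar\alpha>0$ and $\rho\ge1$ such that $\alpha\le\alpha_k\le\bar\alpha$ for all $k\le n$, $\alpha_k\le\rho\alpha$ for $m<k\le n$, and $a\alpha m\ge8\log n$.
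\end{assum}

\begin{remark}
Every LSA problem considered in \cite{source} satisfies A\ref{A2} with $C_H=0$. Indeed, if $-\bA$ is Hurwitz, take $Q\succ0$ with $\bA^\top Q+Q\bA=\Id$ and use the coordinates $Q^{1/2}\theta$. Assumption A\ref{A2} also covers SGD for a strongly convex objective with Lipschitz Hessian, when the sample gradients are uniformly Lipschitz and bounded at $\ts$. For large $n$, A\ref{A3} holds for $\alpha_k=c_0(k+k_0)^{-\gamma}$ with $\gamma\in(0,1)$ and $0\le k_0\le n$: take $m=\lfloor n/6\rfloor$, $\alpha=\alpha_n$ and $\rho=6$.
\end{remark}

The linear part of the average is described by
\begin{equation}\label{eq:Q}
G_{j:k}=\prod_{i=j}^k(\Id-\alpha_i\bA),\qquad Q_j=\alpha_j\sum_{k=j\vee(n_0+1)}^nG_{j+1:k},\qquad \mathsf S_n=\sum_{j=1}^nQ_j\Sigma_\varepsilon Q_j^\top ,
\end{equation}
where empty products equal $\Id$. For a unit vector $v$ we set
\begin{equation}\label{eq:xi}
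s_n^2=v^\top\mathsf S_nv,\qquad \xi_j=-s_n^{-1}\ip v{Q_j\varepsilon_j}.
\end{equation}
Throughout, $\delta\in(0,1/4]$ and $x=\bP^{-1}(\delta)$, so that $x>2/3$ and $x^2\asymp\log(1/\delta)$. The admissible levels are those with
\begin{equation}\label{eq:level}
x\Delta_n\le c\quad\text{and}\quad\bar\alpha\log(n/\delta)\le c,\qquad\text{where}\quad \Delta_n=\sqrt{\alpha\log n}+C_H\,\alpha\sqrt n .
\end{equation}
For polynomial steps, the second condition follows from $k_0^\gamma\ge C\log(n/\delta)$. This is the type of condition that \cite[A3($p$)]{source} imposes for moments of order $p\asymp\log(n/\delta)$.

\subsection{Relative coverage error for exponential multipliers}

\begin{theorem}\label{th:main}
Assume A\ref{A1}--A\ref{A3} and let $w_1$ be standard exponential. There are $c,C>0$ such that, for every unit vector $v$ and every level satisfying \eqref{eq:level},
\begin{equation}\label{eq:main}
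\Bigl|\frac{\mathsf e_n(\delta,v)}\delta-1\Bigr|\le Cx\Delta_n .
\end{equation}
Moreover, with probability at least $1-C/n$, the two-sided interval $[\hat c_\delta(v),-\hat c_\delta(-v)]$ has length $2xs_nN^{-1}(1+O(x\Delta_n))$.
\end{theorem}

Two choices of step sizes give the ranges announced in the abstract.

\begin{corollary}\label{cor:range}
Assume A\ref{A1} and A\ref{A2}, let $w_1$ be standard exponential, and let $m=\lfloor n/6\rfloor$. Then $\mathsf e_n(\delta,v)/\delta\to1$, uniformly in $v$ and $\delta\in[\delta_n,1/4]$, in each of the following cases:
\begin{enumerate}
\item[(i)] $C_H=0$, $\alpha_k=c_0(k+n)^{-\gamma}$ with $\gamma\in(0,1)$, and $\log(1/\delta_n)=o(n^\gamma/\log n)$;
\item[(ii)] $C_H$ is arbitrary, $\alpha_k=c_0\log n/n$ with $ac_0>48$, and $\log(1/\delta_n)=o(n/\log^2n)$.
\end{enumerate}
\end{corollary}

The proofs are given in Section~\ref{sec:proofs}. The mechanism is as follows. Failure of the confidence bound becomes typical when the law of $Z_k$ is multiplied by $1+t\xi_k$ with $t\approx x$. Given such data, a replicate typically returns to $\ip v\ts$ when $w_k$ is exponential with rate $1+t\xi_k$. Under the resulting joint law $\PP_t$, the two factors cancel:
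\begin{equation}\label{eq:key}
\E_t[w_kF(\theta,Z_k)]=\E\Bigl[(1+t\xi_k)\,\frac{F(\theta,Z_k)}{1+t\xi_k}\Bigr]=f(\theta)\qquad\text{for every }\theta .
\end{equation}
Hence the replicate is again a stochastic approximation scheme for $\ts$, and its nonlinear remainder keeps its usual size. Furthermore, the same product $\prod_k(1+t\xi_k)$ governs the rarity of the data and the rarity of the multipliers. The terms of the Cram\'er series therefore cancel without being computed.

\paragraph{Discussion.}
At a fixed level and for polynomial steps, \eqref{eq:main} gives $n^{-\gamma/2}\sqrt{\log n}$ for LSA. This is the order in \cite{source}, and it is weaker than \cite{sharp}. The gain is at small levels, since the additive bounds give relative accuracy only for $\delta\gg n^{-1/2}$. In case (ii), the error in \eqref{eq:main} is $O(\log n\sqrt{\log(1/\delta)/n})$. This is within $\sqrt{\log n}$ of the coverage rate of \cite{sharp} at fixed levels, and it also holds for nonlinear recursions.

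The burn-in need not cost efficiency. For constant steps $\alpha=\log^2n/n$ we may take $n_0=O(n/\log n)$. Then $Q_j=\bA^{-1}(\Id-(\Id-\alpha\bA)^{n-j+1})$ for $j>n_0$, so $ns_n^2/N^2$ tends to the Polyak--Juditsky variance $v^\top\bA^{-1}\Sigma_\varepsilon\bA^{-\top}v$.

\subsection{General multipliers}
Let $r$ be the smallest integer $j\ge1$ with $\E w_1^j\ne j!$. Under A\ref{A1} we have $r\ge3$, and $r=\infty$ exactly when $w_1$ is standard exponential. For $r<\infty$ put
\begin{equation}\label{eq:Theta}
\chi_r=\frac{(-1)^r(\E w_1^r-r!)}{r!},\qquad \Theta=\chi_r\,x^r\sum_{k=1}^n\E\xi_k^r .
\end{equation}

\begin{theorem}\label{th:general}
Assume A\ref{A1}--A\ref{A3} with $r<\infty$, and fix $K>0$. There is $c>0$ such that, for every unit vector $v$ and every level satisfying \eqref{eq:level} and $x^2\le Kn^{1-2/r}$,
\[
\mathsf e_n(\delta,v)=\delta\,e^{-\Theta}\bigl(1+O(x\Delta_n)\bigr).
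\]
\end{theorem}

Gaussian multipliers, and multipliers uniform on $\{0,2\}$, have $r=3$ and $\chi_3=1/3$. In this case $e^{-\Theta}$ is the known skewness correction for self-normalized sums \cite{Wang}.

\subsection{Lower bounds}
The correction in Theorem~\ref{th:general} identifies the exact range of each multiplier law.

\begin{corollary}\label{cor:iff}
Assume A\ref{A1}, and let $m$, $\alpha_k$ and $\delta_n$ be as in Corollary~\ref{cor:range}(i). The following are equivalent:
\begin{enumerate}
\item[(a)] for every LSA problem satisfying A\ref{A2} and every $v$, $\ \sup_{\delta_n\le\delta\le1/4}|\mathsf e_n(\delta,v)/\delta-1|\to0$;
\item[(b)] $\log(1/\delta_n)=o(n^{1-2/r})$.
\end{enumerate}
In particular, (a) holds for all such $\gamma$ and $\delta_n$ if and only if $w_1$ is standard exponential.
\end{corollary}

For exponential multipliers, the range is limited by the step size. Beyond it the bound becomes conservative.

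\begin{proposition}\label{prop:break}
Let $d=1$, $F(\theta,z)=\theta-z$, $\theta_0=0$, let $Z_1$ be uniform on $\{-1,1\}$, and let $w_1$ be standard exponential. Assume A\ref{A1}, A\ref{A3} and $\bar\alpha\log(2n)\le1$. For large $n$, if $\log(1/\delta)\ge6\alpha^{-1}\log n$, then $\mathsf e_n(\delta,1)\le2^{-n/4}$.
\end{proposition}

Thus, in the setting of Corollary~\ref{cor:range}(i), the ratio $\mathsf e_n/\delta$ tends to one for $\log(1/\delta)=o(n^\gamma/\log n)$ and can tend to zero for $\log(1/\delta)=Cn^\gamma\log n$.

\section{Convex confidence regions}\label{sec:region}
Intersecting the one-sided bounds over all directions gives the closed convex set
\[
\mathcal C_n(x)=\{\theta\in\R^d:\ \ip v\theta\ge\hat c_\delta(v)\text{ for all unit vectors }v\},\qquad\delta=\bP(x).
\]
It is a halfspace depth region of the bootstrap law and requires no covariance estimate. Its level is set by a chi-square quantile.

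\begin{theorem}\label{th:region}
Assume A\ref{A1}--A\ref{A3} and let $w_1$ be standard exponential. Put $\Delta_n'=\Delta_n+n^{-1/2}(\log n)^{(d+2)/2}$. There are $c,C>0$, depending also on $d$, such that if \eqref{eq:level} holds with $\Delta_n'$ in place of $\Delta_n$, then
\[
\Bigl|\frac{\PP(\ts\notin\mathcal C_n(x))}{\PP(|\mathsf g|\ge x)}-1\Bigr|\le Cx\Delta_n' .
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}
Besides Hoeffding's inequality, we use one external result, the Berry--Esseen theorem in the form of \cite{Bentkus}. If $X_k\in\R^d$ are independent and centered, and their covariances sum to $\Id$, then
\begin{equation}\label{eq:BE}
\sup_{B\text{ convex}}\Bigl|\PP\Bigl(\sum\nolimits_kX_k\in B\Bigr)-\PP(\mathsf g\in B)\Bigr|\le Cd^{1/4}\sum\nolimits_k\E|X_k|^3
\end{equation}
with an absolute constant $C$.

We prove Theorems~\ref{th:main} and~\ref{th:general} together. For $r=\infty$ we set $\Theta=0$, and all terms and conditions involving $r$ are omitted. We fix an integer $p\ge1$, on which constants may depend, and assume throughout that
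\begin{equation}\label{eq:eta}
\eta:=x\sqrt{\log n/n}\le c,\qquad x^2\le Kn^{1-2/r},
\end{equation}
with $c$ small enough. In particular $n$ is large. Since A\ref{A3} gives $\Delta_n\ge c\log n/\sqrt n$, we have $\eta\le Cx\Delta_n$, so the first condition follows from \eqref{eq:level}.

\subsection{The change of measure}\label{sec:tilt}
In this subsection and the next, $\xi_k=\xi_k(Z_k)$ are arbitrary real variables with
\begin{equation}\label{eq:xicond}
\E\xi_k=0,\qquad\sum\nolimits_k\E\xi_k^2=1,\qquad|\xi_k|\le Cn^{-1/2}.
\end{equation}
Let $\psi(s)=\log\E e^{-sw_1}$ and $\chi(s)=\psi(s)+\log(1+s)$. The function $\chi$ is analytic near zero, with $\chi(s)=\chi_rs^r+O(|s|^{r+1})$. It vanishes for exponential multipliers. Define
\[
S=\sum_k\xi_k,\quad W=\sum_kw_k\xi_k,\quad \ell(t)=\sum_k\log(1+t\xi_k),\quad \Lambda(t)=-\sum_k\psi(t\xi_k)=\ell(t)-\sum_k\chi(t\xi_k),
\]
with $\ell(t)=-\infty$ if some $1+t\xi_k\le0$. The one-sided empirical likelihood root is $\RR=(2\sup_{t\ge0}\ell(t))^{1/2}$. For $0\le t\le4x$ define
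\begin{equation}\label{eq:Pt}
d\PP_t/d\PP=\exp\{\ell(t)+\Lambda(t)-tW\}.
\end{equation}
Under $\PP_t$ the pairs $(Z_k,w_k)$ are independent, and the data have density $e^{\ell(t)}$. The conditional law $\Pb_t$ of the multipliers has density $e^{\Lambda(t)-tW}$ with respect to $\Pb$. Under $\Pb_t$, the variable $W$ has mean $\Lambda'(t)$ and variance $-\Lambda''(t)$, and the expectations of $e^{t_0|w_k|/2}$ are at most $C$.

The conditional mean of $w_k$ is $-\psi'(t\xi_k)$. Hence, for bounded $h$,
\begin{equation}\label{eq:mean}
\E_t[w_kh(Z_k)]=\E\bigl[\{1-(1+t\xi_k)\chi'(t\xi_k)\}h(Z_k)\bigr]=\E h(Z_k)+O(n^{-1/2}\sup|h|),
\end{equation}
because $(x/\sqrt n)^{r-1}\le Cn^{-(r-1)/r}\le Cn^{-1/2}$. This extends \eqref{eq:key} to general multipliers.

Let $\Omega$ be the event that $|\sum_k(\xi_k^j-\E\xi_k^j)|\le C\eta\,n^{1-j/2}$ for $j\in\{2,r\}$. For large $C$, Hoeffding's inequality gives $\PP(\Omega^c)\le\delta^2n^{-p}$. Recall that $\psi''(0)=1$ and $n(x/\sqrt n)^r\le C$. By Taylor expansion, on $\Omega$ and for $0\le t\le4x$,
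\begin{gather}
-\ell''(t)=1+O(\eta),\qquad-\Lambda''(t)=1+O(\eta),\qquad \ell'(0)=\Lambda'(0)=S,\label{eq:curv}\\
\ell(t)-\Lambda(t)=\Theta(t/x)^r+O(\eta),\qquad |\Theta|+x|\ell'(t)-\Lambda'(t)|\le C\min(1,\eta x^2).\label{eq:diff}
\end{gather}

\begin{lemma}\label{lem:local}
Let $t\in[x/4,4x]$. Let $Y$ be a sum of independent variables whose third absolute central moments sum to $O(n^{-1/2})$. Suppose that $Y$ has variance $\sigma^2=1+O(\eta)$ and mean $\mu$ with $|\mu|\le\min(C/x,t/4)$. Then
\[
\E[e^{tY};Y\le0]=e^{t^2/2}\,\bP(t)\,e^{O(\eta+|\mu|/x)},
\]
and the same holds with $Y<0$ in place of $Y\le0$.
\end{lemma}
\begin{proof}
The function $y\mapsto e^{ty}\mathbf 1\{y\le0\}$ has total variation $2$, as does its version with strict inequality. By \eqref{eq:BE}, replacing $Y$ by $\mathcal N(\mu,\sigma^2)$ therefore costs $O(n^{-1/2})$. The Gaussian expectation equals $\phi(\mu/\sigma)M(t\sigma+\mu/\sigma)$, where $M=\bP/\phi$. The Mills bounds $y/(1+y^2)\le M(y)\le1/y$ give $|(\log M)'(y)|\le1/y$ for $y>0$. So this expectation is $\phi(0)M(t)e^{O(\mu^2+\eta+|\mu|/x)}$, which is of order $1/x$. It remains to use $\mu^2\le C|\mu|/x$ and $x/\sqrt n\le\eta$.
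\end{proof}

Apply the lemma to $Y=W-y$ under $\Pb_t$. On $\Omega$, for $t\in[x/4,4x]$ and $|\Lambda'(t)-y|\le\min(C/x,t/4)$, we obtain
\begin{equation}\label{eq:saddle}
\Pb(W\le y)=e^{-\Lambda(t)+ty}\;e^{t^2/2}\,\bP(t)\;e^{O(\eta+|\Lambda'(t)-y|/x)},
\end{equation}
and the same formula for $\Pb(W<y)$. Here $t$ and $y$ may depend on the data.

\subsection{Reduction to empirical likelihood}
The next proposition shows that a remainder which is small under every $\PP_t$ does not affect coverage. No structure of the remainder is required.

\begin{proposition}\label{prop:compare}
Let $T=W+D$, where $D$ is a measurable function of the data and the multipliers. Suppose that for an event $\G$ and a number $\epsilon\ge0$ with $x\epsilon\le c$,
\begin{equation}\label{eq:hyp}
\PP(\G^c)\le\delta^2n^{-p-1},\qquad\sup_{0\le t\le4x}\E_t\bigl[e^{t|D|};\,\{|D|>\epsilon\}\cap\G\bigr]\le n^{-p-3}.
\end{equation}
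Put $\omega=\eta+x\epsilon$, and define $z_\pm$ by $\bP(z_\pm)=\delta\exp\{-\Theta\mp C_1\omega\}$, where $C_1$ is a large enough constant. Then $z_\pm\in[0.9x,1.1x]$ and, outside an event of probability at most $C\delta n^{-p}$,
\[
\RR\ge z_+\quad\Longrightarrow\quad\Pb(T\le0)<\delta\quad\Longrightarrow\quad\RR\ge z_- .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: quantiles of the linear part.} Let $\delta_\pm=\delta(1\pm1/n)$ and $q_\pm=\inf\{y:\Pb(W\le y)\ge\delta_\pm\}$. Then $\Pb(W<q_\pm)\le\delta_\pm\le\Pb(W\le q_\pm)$. We work on $\Omega$. By \eqref{eq:curv}, $\Lambda(t)-t\Lambda'(t)=(1+O(\eta))t^2/2$, so \eqref{eq:saddle} gives
\[
\Pb(W\le\Lambda'(t))=\bP(t)e^{O(\eta x^2)}.
\]
Since $(\log\bP)'(t)\le-t$, this probability exceeds $\delta_+$ at $t=x(1-C\eta)$ and is below $\delta_-$ at $t=x(1+C\eta)$. As $\Lambda'$ is continuous and decreasing, there are data-dependent $t_\pm=x(1+O(\eta))$ with
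\begin{equation}\label{eq:quant}
q_\pm=\Lambda'(t_\pm)=S-x(1+O(\eta)).
\end{equation}
The strict version of \eqref{eq:saddle} now yields $\exp\{-\Lambda(t_\pm)+t_\pm q_\pm\}\le Cx\delta$. The function $t\mapsto-\Lambda(t)+tq_\pm$ has zero derivative at $t_\pm$ and second derivative at most $2$. Hence the same bound holds at the integer $\lceil t_\pm\rceil\le4x$. Also $|\ell-\Lambda|\le C$ by \eqref{eq:diff}. Inserting both facts into \eqref{eq:Pt}, we get for every integer $1\le j\le 4x$
\begin{equation}\label{eq:LR}
\frac{d\PP}{d\PP_j}\le Cx^2\delta^2\,e^{j(W-2q_\pm)}\qquad\text{on }\ \Omega\cap\{\lceil t_\pm\rceil=j\}.
\end{equation}

\emph{Step 2: removing the remainder.} Consider the joint events
\[
E_+=\Omega\cap\{W\le q_+<-\epsilon,\ T>0\},\qquad E_-=\Omega\cap\{W\ge q_->\epsilon,\ T\le0\}.
\]
On $E_+$ we have $D>-W>\epsilon$ and $W-2q_+\le-W$. On $E_-$ we have $-D\ge W>\epsilon$ and $W-2q_-\le W$. Thus, on $E_\pm$, both $|D|>\epsilon$ and $W-2q_\pm\le|D|$. Summing over $j$ in \eqref{eq:LR} and using \eqref{eq:hyp} and $x\le\sqrt n$,
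\[
\PP(E_\pm)\le\PP(\G^c)+Cx^3\delta^2n^{-p-3}\le C\delta^2n^{-p-1}.
\]
By Markov's inequality, outside an event of probability $C\delta n^{-p}$ the data lie in $\Omega$ and satisfy $\Pb(E_\pm)<\delta/n$. For such data,
\begin{align*}
q_+<-\epsilon&\quad\Longrightarrow\quad\Pb(T\le0)\ge\Pb(W\le q_+)-\Pb(E_+)>\delta,\\
q_->\epsilon&\quad\Longrightarrow\quad\Pb(T\le0)\le\Pb(W<q_-)+\Pb(E_-)<\delta .
\end{align*}

\emph{Step 3: from quantiles to $\RR$.} It remains to show that, on $\Omega$,
\begin{equation}\label{eq:goal}
\RR\ge z_+\ \Longrightarrow\ q_->\epsilon,\qquad\qquad\RR<z_-\ \Longrightarrow\ q_+<-\epsilon .
\end{equation}
The constant $c$ is chosen after $C_1$, so that $C_1\omega$ is small. From $(\log\bP)'(t)\le-t$ and $|\Theta|\le C\eta x^2$ we get $z_\pm\in[0.9x,1.1x]$ and
\begin{equation}\label{eq:z}
|z_\pm-x|\le C(|\Theta|+C_1\omega)/x\le C/x .
\end{equation}
If $S>2x$, then $\RR^2\ge2\ell(2x)\ge3x^2$ by \eqref{eq:curv}, and $q_->\epsilon$ by \eqref{eq:quant}. If $S<x/2$, then $\RR\le0.6x$ by \eqref{eq:curv} and concavity of $\ell$, and $q_+<-\epsilon$. In both cases \eqref{eq:goal} holds.

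Let now $x/2\le S\le2x$. By \eqref{eq:curv}, $\ell$ is maximal at a point $\hat t=S(1+O(\eta))$, and $\RR=\hat t(1+O(\eta))$. In particular $M(\hat t)=M(\RR)e^{O(\eta)}$. Since $\ell'(\hat t)=0$, \eqref{eq:diff} gives $|\Lambda'(\hat t)|\le C\min(1/x,\eta x)$. So we may apply \eqref{eq:saddle} with $t=\hat t$ and $y=\pm\epsilon$. Together with \eqref{eq:diff}, it shows that both $\log\Pb(W\le\epsilon)$ and $\log\Pb(W<-\epsilon)$ equal
\[
g(\RR)+O(\omega),\qquad\text{where}\quad g(z)=\log\bP(z)+\Theta(z/x)^r .
\]
On $[x/4,4x]$ we have $g'(z)\le-z+C\eta x<0$. By \eqref{eq:z} and $|\Theta|\le C\eta x^2$, we also have $g(z_\pm)=\log\delta\mp C_1\omega+O(\eta)$. The implied constants do not depend on $C_1$. For large $C_1$, therefore, $\RR\ge z_+$ implies $\Pb(W\le\epsilon)<\delta_-$, and $\RR<z_-$ implies $\Pb(W<-\epsilon)>\delta_+$. This proves \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:EL}
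Uniformly in $z\in[0.9x,1.1x]$, it holds that $\PP(\RR\ge z)=\bP(z)(1+O(\eta))$.
\end{lemma}
\begin{proof}
Let
\[
\kappa(t)=\E_t\ell(t)=\sum\nolimits_k\E[(1+t\xi_k)\log(1+t\xi_k)]=\tfrac12t^2\bigl(1+O(t/\sqrt n)\bigr).
\]
Choose the deterministic value $t=z(1+O(x/\sqrt n))$ with $\kappa(t)=z^2/2$, and put
\[
Y=(\ell(t)-\kappa(t))/z,\qquad V=\ell'(t)-Y .
\]
Since $\E_t\ell'(t)=\sum_k\E\xi_k=0$, both $Y$ and $V$ are centered sums of independent variables under $\PP_t$. Both $z^{-1}\log(1+t\xi_k)$ and $\xi_k/(1+t\xi_k)$ equal $\xi_k+O(x/n)$. So $Y$ has variance $1+O(\eta)$, and Hoeffding's inequality gives
\begin{equation}\label{eq:V}
\PP_t(|V|>y)\le2\exp(-cny^2/x^2),\qquad y>0 .
\end{equation}
The event $\{Y\ge0\}$ is contained in $\{\RR\ge z\}$. By Lemma~\ref{lem:local} applied to $-Y$,
\[
\PP(Y\ge0)=e^{-z^2/2}\,\E_t[e^{-zY};Y\ge0]=\bP(z)(1+O(\eta)).
\]
Since $\PP(\Omega^c)\le\delta^2/n\le C\bP(z)/n$, it remains to bound the probability of $E=\Omega\cap\{\RR\ge z,\ Y<0\}$.

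On $E$, the inequality $\ell(t)<z^2/2$ and \eqref{eq:curv} give $S\le z(1+O(\eta))$, so the supremum defining $\RR$ is attained in $[0,4x]$. Then $\RR\ge z$ gives $S\ge z(1-O(\eta))$, and hence $|Y|\le C\eta z\le z/4$. Since $-\ell''\ge1/2$ on $[0,4x]$, we have $z^2/2\le\ell(t)+\ell'(t)^2$. This implies $z|Y|\le2Y^2+2V^2$, and so $z|Y|\le4V^2$. Consequently
\[
\PP(E)\le e^{-z^2/2}\,\E_t\bigl[e^{4V^2};\,z|Y|\le4V^2\bigr].
\]
By \eqref{eq:V}, the event $|V|>C\eta$ contributes $O(1/n)$ to the last expectation when $C$ is large. By \eqref{eq:BE} for $Y$, its complement contributes $O(\eta^2/z+n^{-1/2})$. As $e^{-z^2/2}\le Cz\bP(z)$, we obtain $\PP(E)\le C\eta\bP(z)$.
\end{proof}

\subsection{The bootstrap recursion under the change of measure}
Assume A\ref{A1}--A\ref{A3} and \eqref{eq:level}. Letting $u\to0$ in A\ref{A2} gives $\ip{\bA u}u\ge a|u|^2$ and $\|\bA\|\le C_F$. Since $\bar\alpha$ is small, $\|\Id-\alpha_k\bA\|^2\le1-a\alpha_k$. Thus $\|G_{j+1:k}\|\le e^{-a\alpha(k-j)/2}$, and A\ref{A3} yields
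\begin{equation}\label{eq:Qb}
\max_j\|Q_j\|\le C,\qquad\max_{j\le2m}\|Q_j\|\le n^{-3},\qquad\sum_{k>n_0}\|G_{1:k}\|\le n^{-3}.
\end{equation}
Telescoping gives $\sum_jQ_j\bA=\sum_{k>n_0}(\Id-G_{1:k})$. Hence $\sum_j|Q_j^\top v|\ge n/(4C_F)$ for every unit vector $v$. By the Cauchy--Schwarz inequality and \eqref{eq:Qb},
\begin{equation}\label{eq:Sn}
cn\,\Id\preceq\mathsf S_n\preceq Cn\,\Id .
\end{equation}
So the variables \eqref{eq:xi} satisfy \eqref{eq:xicond}, and from now on $\PP_t$ is built from them.

Let $u_k=\theta_k^\bb-\ts$, $F_k=F(\theta^\bb_{k-1},Z_k)$ and $\F_k=\sigma(Z_j,w_j:j\le k)$. With $\zeta_k=w_k(F_k-\varepsilon_k)-\bA u_{k-1}$, the recursion \eqref{eq:boot} reads $u_k=(\Id-\alpha_k\bA)u_{k-1}-\alpha_k(w_k\varepsilon_k+\zeta_k)$. Solving it and summing gives
\begin{equation}\label{eq:T}
T:=\frac N{s_n}\ip v{\bar\theta_n^\bb-\ts}=W+D,\qquad s_nD=\sum_{k>n_0}\ip v{G_{1:k}u_0}-\sum_{k=1}^n\ip v{Q_k\zeta_k}.
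\end{equation}
Set $R_0^2=|u_0|^2+1$ and $\G=\{|u_k|\le R_0\text{ and }\alpha_k|w_k|\le1\text{ for all }k\le n\}$.

\begin{lemma}\label{lem:rem}
It holds that $\PP(\G^c)\le Cne^{-c/\bar\alpha}$. Moreover, for all $0\le t\le4x$ and $\tau\ge1$,
\begin{equation}\label{eq:Dtail}
\PP_t\Bigl(\G\cap\bigl\{|D|>C\bigl(\sqrt{\alpha\tau}+\tau/\sqrt n+C_H\alpha\sqrt n\bigr)\bigr\}\Bigr)\le3e^{-\tau}.
\end{equation}
\end{lemma}
\begin{proof}
Since $\E_te^{t_0|w_k|/2}\le C$, any function $Y$ of $(Z_k,w_k)$ with $|Y|\le\varsigma|w_k|$ and $\varsigma\le c$ satisfies
\begin{equation}\label{eq:mgf}
\log\E_te^Y\le\E_tY+C\varsigma^2 .
\end{equation}

\emph{Step 1: a one-step inequality.} Let $I_k$ be the indicator of the event that $|u_j|\le R_0$ for $j<k$ and $\alpha_j|w_j|\le1$ for $j\le k$. We claim that there is $c_1>0$ such that, whenever $0\le\lambda\alpha_k\le c_1$,
\begin{equation}\label{eq:step}
\E_t\bigl[I_ke^{\lambda|u_k|^2}\mid\F_{k-1}\bigr]\le I_{k-1}\exp\bigl\{\lambda(1-a\alpha_k)|u_{k-1}|^2+C\lambda\alpha_k^2\bigr\}.
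\end{equation}
We may condition on $u_{k-1}=u$ with $|u|\le R_0$, so that $|F_k|\le C$. With $\beta=\lambda\alpha_k$,
\[
\lambda(|u_k|^2-|u|^2)=-2\beta w_k\ip u{F_k}+\beta\alpha_kw_k^2|F_k|^2 .
\]
By \eqref{eq:mean} and A\ref{A2}, $\E_t[w_k\ip u{F_k}]\ge a|u|^2-Cn^{-1/2}|u|\ge\frac34a|u|^2-C/n$. Also $1/n\le a\alpha_k$. So, for small $c_1$, \eqref{eq:mgf} gives
\[
\E_te^{-4\beta w_k\ip u{F_k}}\le\exp\{-2a\beta|u|^2+C\beta\alpha_k\}.
\]
When $\alpha_k|w_k|\le1$ we have $\alpha_kw_k^2\le|w_k|$. Using $e^y\le1+ye^y$,
\[
\E_t\bigl[e^{2\beta\alpha_kw_k^2|F_k|^2};\,\alpha_k|w_k|\le1\bigr]\le1+C\beta\alpha_k\E_t\bigl[w_k^2e^{C\beta|w_k|}\bigr]\le1+C\beta\alpha_k .
\]
The Cauchy--Schwarz inequality now proves \eqref{eq:step}.

\emph{Step 2: the event $\G$.} Take $t=0$ and $\lambda=c_1/\bar\alpha$, and let $y_k=\log\E[I_ke^{\lambda|u_k|^2}]$. By \eqref{eq:step} and Jensen's inequality, $y_k\le(1-a\alpha_k)y_{k-1}+C\alpha_k$. Hence $y_k\le\lambda|u_0|^2+C$, and $\PP(I_k=1,|u_k|>R_0)\le Ce^{-\lambda}$. Also $\PP(\alpha_k|w_k|>1)\le Ce^{-t_0/\bar\alpha}$. A union bound gives the first assertion.

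\emph{Step 3: the sum of squared errors.} Let $U_k=\sum_{2m<j\le k}|u_{j-1}|^2$ and $U=U_n$. Put
\[
\lambda_k=\frac{c_1}{\rho\alpha}(1-a\alpha)^{(2m-k)_+},\qquad c_2=\frac{ac_1}\rho .
\]
By A\ref{A3}, $\lambda_k\le Cn^{-7}$ for $k\le m$, and $\lambda_k\alpha_k\le c_1$ for all $k$. Moreover, $\lambda_k(1-a\alpha_k)+c_2\mathbf 1\{k>2m\}\le\lambda_{k-1}$. By \eqref{eq:step}, the process
\[
I_k\exp\Bigl\{\lambda_k|u_k|^2+c_2U_k-C\sum\nolimits_{j\le k}\lambda_j\alpha_j^2\Bigr\}
\]
is therefore a $\PP_t$-supermartingale. Since $\lambda_0|u_0|^2+\sum_j\lambda_j\alpha_j^2\le Cn\alpha$, we obtain
\begin{equation}\label{eq:U}
\E_t[e^{c_2U};\G]\le e^{Cn\alpha}.
\end{equation}

\emph{Step 4: the remainder.} Let $\bar\zeta_k=\E_t[\zeta_k\mid\F_{k-1}]$. By \eqref{eq:mean} and A\ref{A2},
\[
|\bar\zeta_k|\le C_H|u_{k-1}|^2+Cn^{-1/2}|u_{k-1}|.
\]
Define the martingale sum $X=\sum_{k>2m}\ip v{Q_k(\zeta_k-\bar\zeta_k)}\mathbf 1\{|u_{k-1}|\le R_0\}$. On $\G$ we have $|\zeta_k|\le C/\alpha\le Cn$. So \eqref{eq:Qb}, \eqref{eq:Sn} and \eqref{eq:T} give
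\begin{equation}\label{eq:Dsplit}
\sqrt n\,|D|\le C\bigl(1+|X|+C_HU+\sqrt U\bigr)\qquad\text{on }\G .
\end{equation}
For $|\lambda|\le c$, \eqref{eq:mgf} implies $\E_te^{2\lambda X-C\lambda^2U}\le1$. By the Cauchy--Schwarz and Jensen inequalities and \eqref{eq:U},
\[
\E_t[e^{\lambda X};\G]\le\E_t[e^{C\lambda^2U};\G]^{1/2}\le e^{C\lambda^2n\alpha}.
\]
Chernoff's bound shows that on $\G$, outside an event of $\PP_t$-probability $3e^{-\tau}$, both $|X|\le C(\sqrt{n\alpha\tau}+\tau)$ and $U\le C(n\alpha+\tau)$ hold. Substituting into \eqref{eq:Dsplit} proves \eqref{eq:Dtail}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}\label{sec:final}
\begin{proof}[Proof of Theorems~\ref{th:main} and~\ref{th:general}]
We verify \eqref{eq:hyp} for the statistic \eqref{eq:T}. Its first part follows from Lemma~\ref{lem:rem} and the second condition in \eqref{eq:level}. For the second part, take $\tau=j(p+5)\log n$ in \eqref{eq:Dtail}. With $\epsilon=C\Delta_n$, this gives $\PP_t(\G\cap\{|D|>j\epsilon\})\le3n^{-j(p+5)}$ for all integers $j\ge1$. By \eqref{eq:level} we may assume $4x\epsilon\le1$, and then
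\[
\E_t\bigl[e^{t|D|};\{|D|>\epsilon\}\cap\G\bigr]\le\sum_{j\ge1}3e^{j+1}n^{-j(p+5)}\le n^{-p-3}.
\]
By \eqref{eq:bound}, $\mathsf e_n(\delta,v)=\PP(\Pb(T\le0)<\delta)$. Proposition~\ref{prop:compare} with $p=1$ and Lemma~\ref{lem:EL} give
\[
\bP(z_+)(1-C\eta)-C\delta/n\le\mathsf e_n(\delta,v)\le\bP(z_-)(1+C\eta)+C\delta/n .
\]
Since $|\Theta|\le C$ and $\omega\le Cx\Delta_n$, both sides equal $\delta e^{-\Theta}(1+O(x\Delta_n))$.

For the length, use \eqref{eq:Dtail} with $t=0$ and $\tau=\log(n^2/\delta)$. It gives $\PP(|D|>\epsilon')\le4\delta/n^2$ with $\epsilon'=Cx^2\Delta_n$. So, with probability at least $1-C/n$, the data lie in $\Omega$ and $\Pb(|D|>\epsilon')<\delta/n$. The conditional $\delta$-quantile of $T$ then lies in $[q_--\epsilon',q_++\epsilon']$. By \eqref{eq:quant},
\[
\hat c_\delta(v)=\ip v\ts+s_nN^{-1}\bigl(S-x+O(x^2\Delta_n)\bigr).
\]
Replacing $v$ by $-v$ changes the sign of $S$, and the claim follows.
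\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:range} and~\ref{cor:iff}]
In case (i), $\bar\alpha\asymp n^{-\gamma}$ and $\Delta_n^2\asymp n^{-\gamma}\log n$. In case (ii), $\bar\alpha\asymp\log n/n$ and $\Delta_n\asymp\log n/\sqrt n$. In both cases A\ref{A3} holds for large $n$, and both quantities in \eqref{eq:level} tend to zero. This proves Corollary~\ref{cor:range}, and also Corollary~\ref{cor:iff} for $r=\infty$.

Let $r<\infty$. Since $|\Theta|\le Cx^rn^{1-r/2}$, Theorem~\ref{th:general} shows that (b) implies (a). Suppose that (b) fails. Along a subsequence there are then $\delta\in[\delta_n,1/4]$ with $x^2=Kn^{1-2/r}$, for some fixed $K>0$. Take $d=1$, $v=1$ and $F(\theta,z)=\theta-z$, and let $Z_1$ equal $2$ or $-1$ with probabilities $1/3$ and $2/3$. Then $\E Z_1^r>0$ and $\xi_k=Q_kZ_k/s_n$ with $Q_k\ge0$. H\"older's inequality gives $\sum_kQ_k^r\ge n^{1-r/2}(\sum_kQ_k^2)^{r/2}$. Hence $|\Theta|$ is bounded away from zero, and (a) fails by Theorem~\ref{th:general}. For the last assertion, choose $\gamma>1-2/r$ and $\log(1/\delta_n)=n^{1-2/r}$.
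\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
Here $\ts=0$ and $\theta_j^\bb-Z_j=(1-\alpha_jw_j)(\theta^\bb_{j-1}-Z_j)$. Let $J=\lceil\log_3(2n)\rceil$. With probability at least $1-2^{-n/4}$ there is $k\in(n_0,n-J-1]$ with $Z_k\ne Z_{k+1}$. Fix such data and such $k$, and choose $i\in\{J,J+1\}$ with $(-1)^{i-1}Z_{k+1}=-1$. Consider the event that
\[
\alpha_kw_k\in[3/4,1],\qquad\alpha_jw_j\ge5\ \text{ for }k<j\le k+i,\qquad\alpha_jw_j\le1\ \text{ for all other }j .
\]
Its conditional probability is at least $\frac18e^{-(5J+6)/\alpha}$, which exceeds $\delta$ for large $n$.

On this event $|\theta_j^\bb|\le1$ for $j\le k$, and $|\theta_k^\bb-Z_k|\le1/2$. Hence $\theta^\bb_{k+1}$ has the sign of $Z_{k+1}$ and modulus at least $5$. Each further step up to time $k+i$ reverses the sign, with $|\theta_j^\bb|\ge4|\theta^\bb_{j-1}|-5\ge3|\theta_{j-1}^\bb|$. Therefore $\theta^\bb_{k+i}\le-2n$ and $\sum_{j=k+1}^{k+i}\theta_j^\bb\le\theta^\bb_{k+i}/2\le-n$. Each later iterate is a convex combination of its predecessor and $\pm1$, so it is at most $1$. Thus $\bar\theta_n^\bb\le0$ on this event. It follows that $\Pb(\bar\theta^\bb_n\le0)\ge\delta$, and the confidence bound does not fail for these data.
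\end{proof}

\subsection{Proofs of Section~\ref{sec:region}}
In this subsection constants may depend on $d$. Let $\boldsymbol\xi_k=-\mathsf S_n^{-1/2}Q_k\varepsilon_k$ and $\mathbf S=\sum_k\boldsymbol\xi_k$. The vectors $\boldsymbol\xi_k$ are centered, their covariances sum to $\Id$, and $|\boldsymbol\xi_k|\le Cn^{-1/2}$. For $t\in\R^d$ we now write $\ell(t)=\sum_k\log(1+\ip t{\boldsymbol\xi_k})$. We let $\PP_t$ be the law of the data with density $e^{\ell(t)}$, and put $\kappa(t)=\E_t\ell(t)$ and $\RR_d=(2\sup_{t\in\R^d}\ell(t))^{1/2}$.

\begin{lemma}\label{lem:ELd}
Suppose that $\omega_d:=xn^{-1/2}(\log n)^{(d+2)/2}\le c$. Then, uniformly in $z\in[0.8x,1.2x]$,
\[
\PP(\RR_d\ge z)=\PP(|\mathsf g|\ge z)(1+O(\omega_d)).
\]
\end{lemma}
\begin{proof}
Put $y=C_2x\sqrt{\log n}$ with $C_2$ large, so that $y/\sqrt n=O(\eta)$. Call a quantity negligible if it is $O(e^{-z^2/2}n^{-d-1})$. Since $\PP(|\mathsf g|\ge z)\asymp z^{d-2}e^{-z^2/2}$, negligible quantities contribute a relative error $O(1/n)$, even after integration over $|t|\le3y$.

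Let $\Omega_d=\{\|\sum_k\boldsymbol\xi_k\boldsymbol\xi_k^\top-\Id\|\le C\eta\}$ with $C$ large. For $|t|\le3y$, the $\PP_t$-mean of the sum is $\Id+O(\eta)$. By Hoeffding's inequality, $\PP_t(\Omega_d^c)$ and $\PP(|\mathbf S|>y)$ are negligible. On $\Omega_d$ we have $-\nabla^2\ell(t)=\Id+O(\eta)$ for $|t|\le4y$. If moreover $|\mathbf S|\le y$, the maximizer of $\ell$ has norm at most $2y$, and so
\[
\int_{|t|\le3y}e^{\ell(t)}\,dt=(2\pi)^{d/2}e^{\RR_d^2/2}(1+O(\eta)).
\]
If instead $|\mathbf S|>y$, then $\RR_d^2\ge y^2/2$, and $e^{-\RR_d^2/2}$ is negligible. Write $h_z(u)=e^{-u/2}\mathbf 1\{u\ge z^2\}$. By Fubini's theorem, up to the errors just described,
\begin{equation}\label{eq:mix}
\PP(\RR_d\ge z)=\frac{1+O(\eta)}{(2\pi)^{d/2}}\int_{|t|\le3y}\E_th_z(\RR_d^2)\,dt .
\end{equation}

Fix $0<|t|\le3y$ and set $e=t/|t|$,
\[
\mu=\sqrt{2\kappa(t)}\,e,\qquad V=\ip e{\nabla\ell(t)}-\frac{\ell(t)-\kappa(t)}{|\mu|},\qquad \mathbf Y=\nabla\ell(t)-Ve .
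\]
Then $|\mu+\mathbf Y|^2=2\ell(t)+|\mathbf Y|^2$. As in Lemma~\ref{lem:EL}, $\mathbf Y$ and $V$ are centered sums of independent terms under $\PP_t$, of sizes $O(n^{-1/2})$ and $O(\eta n^{-1/2})$ respectively. The covariance of $\mathbf Y$ is $\Gamma=\Id+O(\eta)$. With $\PP_t$-probability $1-O(n^{-d-1})$, the event $\Omega_d$ holds, $|\mathbf Y|\le C\sqrt{\log n}$ and $|V|\le C\eta\sqrt{\log n}$. In that case the maximizer of $\ell$ is within distance $y$ of $t$, and
\[
\RR_d^2=2\ell(t)+|\nabla\ell(t)|^2(1+O(\eta))=|\mu+\mathbf Y|^2+O(\eta\log n).
\]
Up to negligible terms, $\E_th_z(\RR_d^2)$ therefore lies between the two quantities
\[
e^{\mp C\eta\log n}\,\E_th_{z'}(|\mu+\mathbf Y|^2),\qquad z'^2=z^2\pm C\eta\log n .
\]

If $||\mu|-z|>C\sqrt{\log n}$, these expectations are negligible, as are their analogues with $\mathsf g$ in place of $\mathbf Y$. For the remaining $t$, we apply \eqref{eq:BE} to balls. Since $h_{z'}$ has total variation $O(e^{-z^2/2})$, replacing $\mathbf Y$ by $\Gamma^{1/2}\mathsf g$ costs $O(e^{-z^2/2}n^{-1/2})$. On a ball of radius $C\sqrt{\log n}$, the densities of $\Gamma^{1/2}\mathsf g$ and $\mathsf g$ have ratio $1+O(\eta\log n)$, and the complement of this ball contributes a negligible term.

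Along each ray, $\kappa(se)=\frac12s^2(1+O(\eta))$ and $\partial_s\kappa(se)=s(1+O(\eta))$. In polar coordinates, the map $t\mapsto\mu$ is thus injective with Jacobian $1+O(\eta)$, and its image contains the punctured ball of radius $2y$. The Berry--Esseen errors occur on a shell of volume $O(z^{d-1}(\log n)^{d/2})$, so their relative contribution is $O(\omega_d)$. Finally,
\[
(2\pi)^{-d/2}\int_{\R^d}\E h_{z'}(|\mu+\mathsf g|^2)\,d\mu=\PP(|\mathsf g|\ge z')=\PP(|\mathsf g|\ge z)(1+O(\eta\log n)),
\]
and the part $|\mu|>2y$ of this integral is negligible. Since $\eta\log n\le\omega_d$, the lemma follows from \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:region}]
Let $\mathbf T=N\mathsf S_n^{-1/2}(\bar\theta_n^\bb-\ts)$. For a unit vector $e$, the variable $\ip e{\mathbf T}$ is the statistic \eqref{eq:T} for $v$ proportional to $\mathsf S_n^{-1/2}e$. Its empirical likelihood root is $\RR(e)=(2\sup_{s\ge0}\ell(se))^{1/2}\le\RR_d$. Moreover, $\ts\notin\mathcal C_n(x)$ exactly when $\Pb(\ip e{\mathbf T}\le0)<\delta$ for some $e$.

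Let $\mathcal E$ be an $n^{-2}$-net of the unit sphere with at most $(3n^2)^d$ points. For each $e'\in\mathcal E$, apply Proposition~\ref{prop:compare} with $p=2d+1$ to both $\ip{e'}{\mathbf T}$ and $\ip{e'}{\mathbf T}+n^{-2}|\mathbf T|$. Since $|\mathbf T|\le C\sqrt n$ on $\G$, both remainders satisfy \eqref{eq:Dtail}. Hence \eqref{eq:hyp} holds with $\epsilon=C\Delta_n$, as in Section~\ref{sec:final}. We discard all the exceptional events and $\Omega_d^c$, whose total probability is $O(\delta/n)$.

Suppose that $\Pb(\ip e{\mathbf T}\le0)<\delta$, and let $e'\in\mathcal E$ be nearest to $e$. Then $\Pb(\ip{e'}{\mathbf T}+n^{-2}|\mathbf T|\le0)<\delta$, and so $\RR_d\ge\RR(e')\ge z_-$.

Conversely, suppose that $\RR_d\ge z_++1/n$. There is $t$ with $|t|\le4x$ and $2\ell(t)\ge(z_++1/n)^2$: take the maximizer if $|\mathbf S|\le2x$, and $t=2x\mathbf S/|\mathbf S|$ otherwise. Since $|\nabla\ell|\le C\sqrt n$ on this ball, moving $t$ to the nearest direction $e'\in\mathcal E$ changes $\ell$ by at most $Cxn^{-3/2}\le z_+/n$. Hence $\RR(e')\ge z_+$, and $\ts\notin\mathcal C_n(x)$. We have shown that
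\[
\PP(\RR_d\ge z_++1/n)-C\delta/n\le\PP(\ts\notin\mathcal C_n(x))\le\PP(\RR_d\ge z_-)+C\delta/n .
\]
Here $\delta\le\PP(|\mathsf g|\ge x)$, and $z_\pm^2=x^2+O(x\Delta_n)$ by \eqref{eq:z} with $\Theta=0$. The chi-square law has bounded hazard rate on $[1/8,\infty)$, so Lemma~\ref{lem:ELd} completes the proof.
\end{proof}

\section{Conclusion}
The online percentile bootstrap with exponential multipliers stays calibrated at levels where Gaussian approximation has no relative accuracy. For LSA its range is $\log(1/\delta)\approx1/\alpha$, up to logarithmic factors, and no other multiplier law attains this range for all step size exponents. Several questions remain open. Our upper and lower bounds on the range differ by a factor $\log^2n$. The proofs use bounded noise, independent observations and a burn-in period. Finally, the results concern exact conditional quantiles, for which direct simulation needs about $1/\delta$ replicates. It would be useful to turn \eqref{eq:Pt} into a one-pass importance sampling scheme.

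\end{document}
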